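# Online Multi-Class Selection with Asymptotically Optimal Group Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study proportional fairness in online multi-class selection, where $B$ units are offered to sequentially arriving agents who may each belong to several of $K$ classes. For valuations in $[1,\theta]$, Zargari et al. gave the fairness guarantee $\frac{K+1}{2}(1+\ln\theta)$. For the special case $\theta=B=1$, Banerjee et al. placed the optimal guarantee between $\frac12\ln K$ and $2\ln(2K)$. We show that the optimal guarantee is
$$\ln(K\theta)+\ln\ln K+c+o(1)\qquad(K\to\infty),$$
uniformly in $\theta$ and $B$, where $c\in[0,1]$ is an explicit function of the parameters. For arbitrary class-dependent valuation ranges, we also determine the Pareto frontier between efficiency and fairness up to a factor $1+o(1)$. Both results use a set-aside algorithm in which the classes of an agent share the cost of serving it.

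## 1 Introduction

In online selection, a seller with limited inventory must accept or reject each request on arrival. When the requests come from different groups, maximizing total value can leave some groups with nothing. Proportional fairness guards against this. It requires that no alternative allocation improve the groups' utilities by a large factor on average.

Zargari, Nekouyan, Hallett, Sun and Tan [ZNH+25] formulated the Online Multi-class Selection (OMcS) problem for overlapping groups. Their algorithm sets inventory aside for every class and every pair of classes, and then rounds a fractional allocation without loss. Their result leaves two gaps. First, its fairness guarantee is linear in the number of classes, although work on public goods [BGH+23] gives a logarithmic bound in a special case. Second, their optimality statement covers only agents with a single label. Even in the special case of [BGH+23], the known upper and lower bounds differ by a factor of four.

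This paper closes both gaps as the number of classes grows.

### 1.1 Our Contributions

Let $[1,\theta_j]$ be the valuation range of class $j$. The efficiency-fairness trade-off of [ZNH+25, Theorems 4.1 and 4.3] is governed by
$$\Lambda_0=\frac1K\sum_{j\in[K]}(K-j+1)(1+\ln\theta_j).$$
We give an algorithm that replaces $\Lambda_0$ by $\frac1K\sum_j\ln\theta_j+\ln K+\ln\ln K+O(1)$ (Theorem 3.1). A lower bound for multi-labeled agents (Theorem 3.2) shows that, at each of the resulting competitive ratios, its fairness guarantee is optimal up to a factor $1+o(1)$ (Corollary 3.3).

When all classes have the same range, we determine the optimal fairness guarantee up to an *additive* $o(1)$, for every inventory size (Theorem 4.1). In particular, the $\ln\ln K$ term is unavoidable. The lower bounds hold for randomized algorithms against an oblivious adversary.

| Setting | Earlier guarantee | Optimal guarantee (this paper) |
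|---|---|---|
| Arbitrary $\theta_j$ | $\Lambda_0$ [ZNH+25] | $\frac1K\sum_j\ln\theta_j+\ln K+O(\ln\ln K)$ |
| $\theta_j=\theta$ | $\frac{K+1}2(1+\ln\theta)$ [ZNH+25] | $\ln(K\theta)+\ln\ln K+c+o(1)$ |
| $\theta_j=B=1$ | $2\ln(2K)$ [BGH+23] | $\ln K+\ln\ln K+o(1)$ |

### 1.2 Related Work

**Online selection.** Exponential thresholds, and hard instances with slowly increasing valuations, go back to one-way trading [EFKT01] and online knapsack [ZCL08]. We use both. The trade-off for single-labeled agents was studied in [ZNST25]. From that paper and [ZNH+25] we take the idea of combining class reserves with a global reserve for efficiency.

**Online rounding.** Under a cardinality constraint, fractional decisions can be rounded online with all marginals preserved [NSW25, ZNH+25]. We use classical systematic sampling [Mad49] for this step.

**Online fair allocation.** The closest work in technique is that of Banerjee et al. [BGH+23]. Their model of public goods with binary values and a unit budget is OMcS with $\theta_j=B=1$. They prove an upper bound $2\ln(2K)$ and a lower bound $H_K/2$, where $H_K$ is the harmonic number. Their lower bound also covers Nash welfare and algorithms with predictions, which we do not consider. They set $0/0=1$, whereas we follow [ZNH+25] in setting $0/0=0$. This changes the ratio by at most one, so under their convention our result reads $\ln K+\ln\ln K+O(1)$.

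Greedy allocation analyzed through logarithmic utilities appears in [BGGJ22, BGH+23], and the cyclic instance in Appendix A.2 comes from [BGH+23]. The new ingredients here are the cost-sharing rule, the bounds on how much a class can gain from shared agents, and the instance in Appendix B.2. Hu, Li and Wu [HLW25] also study selection with overlapping groups. They obtain a $\Theta(\log K)$ approximation of Nash welfare when group sizes are known in advance.

## 2 Problem Formulation and Preliminaries

This section recalls the model and the two metrics of [ZNH+25].

### 2.1 OMcS: Problem Statement and Assumptions

A seller holds $B\ge1$ indivisible units. Agent $t\in[T]$ requests one unit. It reveals a nonempty label set $\mathcal J_t\subseteq[K]$ and a valuation $v_t\in[1,\min_{j\in\mathcal J_t}\theta_j]$, and is irrevocably accepted or rejected. The seller knows $B$, $K$ and the *fluctuation ratios* $1\le\theta_1\le\dots\le\theta_K$. It knows neither $T$ nor future arrivals. We write $\alpha_j=1+\ln\theta_j$ and $[z]^+=\max\{z,0\}$.

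An *allocation* is a vector $\mathbf x\in[0,1]^T$ with $\sum_tx_t\le B$. A randomized algorithm must respect the inventory in every realization. Its allocation is its vector of acceptance probabilities. Thus, as in [ZNH+25], all guarantees concern expected utilities.

### 2.2 Efficiency and Fairness Metrics

**Efficiency metric.** An algorithm is *$\alpha$-competitive* if, on every instance, its allocation $\mathbf x$ satisfies $\sum_tv_tw_t\le\alpha\sum_tv_tx_t$ for all allocations $\mathbf w$.

**Fairness metric.** The utility of class $j$ is $U_j(\mathbf x)=\sum_{t:\,j\in\mathcal J_t}v_tx_t$.

**Definition 1 ($\beta$-Proportional Fairness).** An algorithm is *$\beta$-PF* if, on every instance, its allocation $\mathbf x$ satisfies
$$\frac1K\sum_{j\in[K]}\frac{U_j(\mathbf w)}{U_j(\mathbf x)}\le\beta\qquad\text{for all allocations }\mathbf w.$$
Here $0/0=0$ and $z/0=\infty$ for $z>0$.

Both metrics are linear in $\mathbf w$, so restricting $\mathbf w$ to integral allocations changes nothing.

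## 3 OMcS with $\beta$-Proportional Fairness

Algorithm 1 first computes a fractional decision and then rounds it. It uses the concave function
$$\psi(u)=\begin{cases}u,&0\le u\le1,\\ 1+\ln u,&u\ge1,\end{cases}\qquad\qquad\psi'(u)=\min\{1,1/u\}.$$

> **Algorithm 1: Set-Aside with Shared Costs**
>
> **Input:** scales $\sigma>0$ and $\sigma_G\ge0$.
>
> **Initialize:** levels $u_1=\dots=u_K=u_G=0$, utilization $z_0=0$, and $\xi$ uniform in $[0,1)$.
>
> When agent $t$ arrives, set $x_t=0$ and do the following.
>
> 1. While $x_t<1$ and $v_t\sum_{j\in\mathcal J_t}1/u_j>1$, continuously raise every $u_j$ with $j\in\mathcal J_t$ at speed $1$, and raise $x_t$ at speed $\sigma\sum_{j\in\mathcal J_t}\psi'(u_j)$.
> 2. While $x_t<1$ and $v_t>u_G$, continuously raise $u_G$ at speed $1$, and raise $x_t$ at speed $\sigma_G\psi'(u_G)$.
> 3. Set $z_t=z_{t-1}+x_t$. Accept the agent if $\lfloor z_t+\xi\rfloor>\lfloor z_{t-1}+\xi\rfloor$.

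### 3.1 Relaxation Phase (lines 1–2): Sharing the Cost of an Agent

Class $j$ has so far paid $\sigma\psi(u_j)$ units from its reserve. An agent faces the single threshold $(\sum_{j\in\mathcal J_t}1/u_j)^{-1}$. Its classes pay for it jointly, and those at lower levels pay more, much as with Lindahl prices for public goods [FGM16]. No reserves for pairs are needed. Each loop amounts to a monotone search in one variable.

Let $\lambda_K\ge1$ be the solution of $\lambda=1+\ln(K\lambda)$, so that $\lambda_K=\ln K+\ln\ln K+1+o(1)$. Define
$$\Lambda=\lambda_K+\frac1K\sum_{j\in[K]}\ln\theta_j .$$

**Theorem 3.1 (OMcS with $\beta$-PF: Upper Bound).** *For $\mathfrak b\in[0,1)$, let $\sigma=(1-\mathfrak b)B/(K\Lambda)$ and $\sigma_G=\mathfrak bB/\alpha_K$. Then Algorithm 1 respects the inventory and is $\alpha(\mathfrak b)$-competitive and $\beta(\mathfrak b)$-PF, where*
$$\alpha(\mathfrak b)=\left(\frac{1-\mathfrak b}{K\Lambda}+\frac{\mathfrak b}{\alpha_K}\right)^{-1},\qquad \beta(\mathfrak b)=\frac{\Lambda}{1-\mathfrak b}+\left[1-\frac{\Lambda}{(1-\mathfrak b)B}\right]^+ .$$

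The proof is in Appendix A.1. The bounds stated in [ZNH+25] have the same form, with $\Lambda_0$ in place of $\Lambda$ and without the last term. For $K\ge12$ we have $\lambda_K<(K-1)/2$, and hence $\Lambda+1<\Lambda_0$. Both guarantees then improve strictly, whatever the other parameters. For example, with $K=100$, $\theta_j=10$ and $\mathfrak b=0$, the fairness guarantee drops from about $167$ to below $11$.

The last term accounts for the constraints $x_t\le1$. The bound of [ZNH+25] is derived with these constraints relaxed, and it also needs a correction when they are imposed. For $K=2$, $\theta_j=1$ and $\mathfrak b=0$, that bound is $3/2$, and agents labeled $\{2\}$ receive at most $B/3$ units. One agent labeled $\{1\}$ followed by $B$ agents labeled $\{2\}$ gives a ratio of at least $\frac12(1+3(B-1)/B)$, which exceeds $3/2$ when $B\ge4$.

We next bound what any algorithm can achieve. Put $\Gamma_n=n(H_n-2)+\sum_{j\le n}\ln\theta_j$.

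**Theorem 3.2 (OMcS with $\beta$-PF: Lower Bound).** *Every $\beta$-PF online algorithm has $\beta\ge\Gamma_K/K$. If $K\ge2$ and the algorithm is also $\alpha$-competitive, then*
$$\frac{\alpha_K}{\alpha}+\frac{\Gamma_{K-1}}{K\beta}\le1 .$$

**Corollary 3.3 (Asymptotic Pareto-optimality).** *If an online algorithm is $\alpha(\mathfrak b)$-competitive and $\beta$-PF, then, as $K\to\infty$,*
$$\beta\ge\left(1-O\Big(\frac{\ln\ln K}{\ln K}\Big)\right)\beta(\mathfrak b),$$
*uniformly in $B$, $\mathfrak b$ and the fluctuation ratios.*

The proofs are in Appendices A.2 and A.3.

### 3.2 Rounding Phase (line 3): Systematic Sampling

The difference $\lfloor z_t+\xi\rfloor-\lfloor z_{t-1}+\xi\rfloor$ lies in $\{0,1\}$. Its expectation is $x_t$, because $\mathbb E\lfloor z+\xi\rfloor=z$. The number of accepted agents is $\lfloor z_T+\xi\rfloor$, which is at most $B$ whenever $z_T\le B$. It therefore suffices to analyze the fractional decisions.

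## 4 OMcS with a Common Fluctuation Ratio

We now let $\theta_j=\theta$ for all $j$ and optimize fairness alone. Define
$$q=\left[1-\frac{\ln(K\theta)}B\right]^+,\qquad F=\ln(K\theta)+\ln\ln K+\frac{q\ln\theta+\frac12q^2\ln K}{\ln(K\theta)},\qquad\varepsilon=(\ln K)^{-1/3}.$$
The last term of $F$ is the quantity $c$ of the abstract.

To attain $F$, we let the scale of Algorithm 1 decrease during the run. Call class $j$ *low* while $u_j<\theta K\sqrt{\ln K}$, and let $m$ be the current number of low classes. We use
$$\sigma_G=0,\qquad\sigma=\frac{B}{K\,(F+\varepsilon-\kappa(m))},\qquad\text{where }\kappa(m)=\Big[\frac mK-1+q\Big]^+.\tag{1}$$

**Theorem 4.1 (OMcS with $\beta$-PF: Optimal Guarantee).** *There is an absolute constant $K_0$ such that, for all $K\ge K_0$, $\theta\ge1$ and $B\ge1$:*

*(i) Algorithm 1 with the scales (1) respects the inventory and is $(F+2\varepsilon)$-PF.*

*(ii) No online algorithm is $(F-\varepsilon)$-PF.*

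The proof is in Appendix B. Informally, the inventory charged to a class is logarithmic in its final level. A class that has already been served keeps gaining from later agents who carry its label. Its level can therefore reach order $\theta K\ln K$ rather than $\theta K$, which explains the term $\ln\ln K$.

The last term of $F$ comes from unit demands. When $B$ is large, a few late agents can account for almost all the utility of the low classes. The comparison allocation can include these agents at little cost, so the algorithm must keep a margin for every class that is still low.

## 5 Conclusion and Future Work

Sharing the cost of each agent among its classes gives an asymptotically Pareto-optimal algorithm for OMcS with overlapping groups. With a common fluctuation ratio, it attains the optimal fairness guarantee up to a vanishing additive error.

For unequal fluctuation ratios, our bounds on the optimal fairness guarantee still differ by an additive $\ln\ln K+O(1)$. The exact optimum for small $K$ also remains open. It would further be useful to have comparable guarantees for realized rather than expected utilities.

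## A Section 3 Proofs

### A.1 Proof of Theorem 3.1

For $v\ge1$ and nonnegative numbers $a_j$,
$$v\sum_{j\in\mathcal J}\frac1{a_j}>1\quad\Longrightarrow\quad v\sum_{j\in\mathcal J}\psi'(a_j)\ge1.\tag{2}$$
Indeed, either some $a_j\le1$, in which case $\psi'(a_j)=1$, or the two sums coincide. The next two lemmas allow $\sigma$ to decrease during the run.

**Lemma A.1 (Levels).** *At all times, $u_i\le\theta_iK\lambda_K$ for every class $i$. Consequently $\sum_i\psi(u_i)\le K\Lambda$.*

*Proof.* Fix $i$. Let $\theta_ia_j$ be the total time during which $u_i$ and $u_j$ have been raised together. Then $a_j\le a_i=u_i/\theta_i$ and $\theta_ia_j\le u_j$. While agent $t$ raises $u_i$ we have $v_t\le\theta_i$, so
$$\sum_{j\in\mathcal J_t}\frac1{a_j}\ge v_t\sum_{j\in\mathcal J_t}\frac1{u_j}>1 .$$
By (2) with $v=1$, the sum $\sum_j\psi(a_j)$ grows at least as fast as $a_i$. Hence
$$a_i\le\sum_j\psi(a_j)\le K\psi(a_i).$$
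The function $a-K\psi(a)$ vanishes at $K\lambda_K\ge K$ and is strictly increasing on $[K,\infty)$. Thus $a_i\le K\lambda_K$, and $\psi(u_i)\le\lambda_K+\ln\theta_i$. ∎

**Lemma A.2 (Fairness).** *Let $\sigma$ and $u_j$ denote final values. Suppose $D\subseteq[K]$ and $\eta\in[0,1]$ satisfy $\sum_{j\notin D}\theta_j/u_j\le\eta$. Then every allocation $\mathbf w$ satisfies*
$$\sum_{j\in[K]}\frac{U_j(\mathbf w)}{U_j(\mathbf x)}\le\frac B\sigma+\Big[|D|-\frac{1-\eta}\sigma\Big]^+ .$$

*Proof.* By (2), $v_tx_t$ grows at speed at least $\sigma$ in line 1. Hence $U_j(\mathbf x)\ge\sigma u_j$. This is positive for every class that appears, and the other classes contribute zero.

Put $g_t=\sum_{j\in\mathcal J_t}v_t/U_j(\mathbf x)$. If $x_t<1$, then line 1 stopped at its threshold, so $g_t\le1/\sigma$. Since $w_t\le1$ and $\sum_tw_t\le B$,
$$\sum_j\frac{U_j(\mathbf w)}{U_j(\mathbf x)}=\sum_tw_tg_t\le\frac B\sigma+\sum_{t:\,x_t=1}\Big[g_t-\frac1\sigma\Big]^+ .$$
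Let $g_t^D$ be the part of $g_t$ contributed by the classes in $D$. Then $g_t\le g_t^D+\eta/\sigma$, and
$$\sum_{t:\,x_t=1}g_t^D\le\sum_tx_tg_t^D\le|D|.$$
The claim follows from the inequality $\sum_t[a_t-b]^+\le[\sum_ta_t-b]^+$, valid for $a_t,b\ge0$. ∎

**Feasibility.** The total allocation is $\sigma\sum_j\psi(u_j)+\sigma_G\psi(u_G)$. By Lemma A.1 and $u_G\le\theta_K$, it is at most $\sigma K\Lambda+\sigma_G\alpha_K=B$.

**Fairness.** Apply Lemma A.2 with $D=[K]$ and $\eta=0$, and divide by $K$.

**Efficiency.** If every $x_t=1$, the allocation is optimal. Otherwise, take an agent of largest valuation $v^*$ among those with $x_t<1$, and let $j$ be one of its labels. Both loops stopped at their thresholds for this agent. Hence the final levels satisfy $u_j,u_G\ge v^*$.

While an agent $t$ raises $u_j$ below $v^*$, the speed of $x_t$ is at least $\sigma/v_t$ by (2). It is also at least $\sigma\psi'(u_j)\ge\sigma/v^*$. Likewise, while agent $t$ raises $u_G$ below $v^*$, the speed is at least $\sigma_G/\min\{v_t,v^*\}$. Therefore
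$$\sum_t\min\{v_t,v^*\}\,x_t\ge(\sigma+\sigma_G)v^* .$$
Let $E=\sum_t[v_t-v^*]^+$. Every agent with $v_t>v^*$ has $x_t=1$, so the algorithm obtains at least $(\sigma+\sigma_G)v^*+E$. Any allocation obtains at most $Bv^*+E$. Since $B/(\sigma+\sigma_G)=\alpha(\mathfrak b)\ge1$, the theorem follows. ∎

### A.2 Proof of Theorem 3.2

We begin with notation that is also used in Appendix B.2. Fix a $\beta$-PF algorithm. Its acceptance probabilities are determined by the arrivals so far. Choosing later arrivals as a function of these probabilities therefore gives a fixed instance, independent of the algorithm's random choices.

Call $K\beta x_t/B$ the *spending* on agent $t$. Total spending is at most $K\beta$. Let $V_j=K\beta U_j(\mathbf x)/B$ be the current utility of class $j$ in the same units.

A *block* $(v,\mathcal J)$ consists of $B$ agents with valuation $v$ and label set $\mathcal J$. The instance may end after any block, and $\mathbf w$ may select exactly that block. Hence, from the end of the block onward,
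$$v\sum_{j\in\mathcal J}\frac1{V_j}\le1.\tag{3}$$

A *ladder up to $\Theta$* is a sequence of blocks with valuations $\nu_i=\Theta^{i/N}$ for $i=0,\dots,N$. Let $y_i$ be the spending on block $i$, let $M_i=\sum_{l\le i}\nu_ly_l$, and let $\mu=1-\Theta^{-1/N}$. Summation by parts gives
$$\sum_{i=0}^Ny_i=\frac{M_N}\Theta+\mu\sum_{i<N}\frac{M_i}{\nu_i}.\tag{4}$$
Note that $N\mu\le\ln\Theta$, and $N\mu\to\ln\Theta$ as $N\to\infty$.

We now force spending arbitrarily close to $\Gamma_n$, using only the classes in $[n]$ and starting when they have zero utility.

**Cyclic blocks.** In round $s=1,\dots,n$, present $(1,\mathcal J)$ for each of the $n$ cyclic intervals $\mathcal J\subseteq[n]$ of length $s$. Let $S_s=\sum_{j\le n}V_j$ after round $s$, with $S_0=0$. Summing (3) over the round gives $s\sum_{j\le n}1/V_j\le n$. By Cauchy–Schwarz, $S_s\ge ns$. The spending on these rounds is
$$\sum_{s=1}^n\frac{S_s-S_{s-1}}s=\frac{S_n}n+\sum_{s<n}\frac{S_s}{s(s+1)}\ge\frac{S_n}n+n(H_n-1).$$

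**A shared ladder.** Next present a ladder up to $\theta_n$ whose block $i$ has label set $\{j\le n:\theta_j\ge\nu_i\}$, of size $n_i$. By the end of block $i$, each of these classes has gained $M_i$ from the ladder. By (3) and Cauchy–Schwarz, $S_n+n_iM_i\ge\nu_in_i^2$. Since also $M_i\ge0$,
$$\frac{M_i}{\nu_i}\ge n_i-\min\Big\{n_i,\frac{S_n}{n_i\nu_i}\Big\}\ge n_i-\sqrt{S_n/\nu_i}.$$
A geometric sum gives $\mu\sum_{i<N}\nu_i^{-1/2}\le2$. Moreover, $\mu\sum_{i<N}n_i\to\sum_{j\le n}\ln\theta_j$ as $N\to\infty$. By (4), the two parts together cost at least
$$n(H_n-1)+\frac{S_n}n-2\sqrt{S_n}+\sum_{j\le n}\ln\theta_j-o_N(1)\ \ge\ \Gamma_n-o_N(1).$$
Taking $n=K$ and $N\to\infty$ proves the first claim.

For the second claim, begin with a ladder up to $\theta_K$ with label set $\{K\}$. Competitiveness forces $M_i\ge K\beta\nu_i/\alpha$. By (4), this ladder costs at least $K\beta\alpha_K/\alpha-o_N(1)$. Follow it by the construction above with $n=K-1$. Letting $N\to\infty$ gives $K\beta\alpha_K/\alpha+\Gamma_{K-1}\le K\beta$. ∎

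### A.3 Proof of Corollary 3.3

We have $1-\alpha_K/\alpha(\mathfrak b)=(1-\mathfrak b)(1-\alpha_K/(K\Lambda))$. Theorem 3.2 therefore gives
$$\beta\ge\frac\Lambda{1-\mathfrak b}\cdot\frac{\Gamma_{K-1}}{K\Lambda-\alpha_K}.$$
The quantity $K\Lambda-\alpha_K=K\lambda_K-1+\sum_{j<K}\ln\theta_j$ is at least $K\ln K$, and it exceeds $\Gamma_{K-1}$ by $O(K\ln\ln K)$. Finally, $\beta(\mathfrak b)\le(1+1/\lambda_K)\Lambda/(1-\mathfrak b)$. ∎

## B Section 4 Proofs

Write
$$\ell=\ln K,\qquad L=\ln(K\theta),\qquad\delta=\ell^{-1/2}.$$
All implied constants are absolute, and $K$ exceeds a sufficiently large absolute constant. We repeatedly use $(\ln\ell)/\ell=o(\delta)$ and $\delta\ln\ell=o(\varepsilon)$.

### B.1 Proof of Theorem 4.1(i)

Put $\beta_0=F+\varepsilon$. Note that $\kappa(m)=[m/K-L/B]^+$ and $\beta_0-\kappa(m)\ge L$. Since $m$ never increases, neither does $\sigma$.

**Fairness.** Let $D$ consist of the $m$ classes that are low at the end. Every other class has $\theta/u_j\le\delta/K$. Lemma A.2 with $\eta=\delta$ bounds the fairness ratio by
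$$\beta_0-\kappa(m)+\Big[\frac mK-(1-\delta)\frac LB\Big]^+\le\beta_0-\kappa(m)+\delta+(1-\delta)\kappa(m)\le F+2\varepsilon .$$

**Feasibility.** Let $\Psi=\sum_j\psi(u_j)$, with final value $\Psi^*$. The total allocation is
$$\frac BK\int\frac{d\Psi}{\beta_0-\kappa(m)}\le\frac B{K\beta_0}\Big(\Psi^*+\frac1L\int\kappa(m)\,d\Psi\Big).$$
It is therefore enough to prove
$$\frac1K\Big(\Psi^*+\frac1L\int\kappa(m)\,d\Psi\Big)\le F+O(\delta\ln\ell).\tag{5}$$

Put $a_j=u_j/\theta$. Use a clock that runs only during line 1, scaled so that the $a_j$ being raised have speed one. By (2), both $\sum_j\psi(a_j)$ and $\Psi$ grow at speed at least one on this clock. The final time $S$ thus satisfies $S\le K\psi(S)$, so $S\le K\lambda_K$.

For $i\in[K]$, let $\tau_i$ be the first time at which fewer than $i$ classes are low. If there is no such time, let $\tau_i=S$. Put $R_i=S-\tau_i$ and $\rho_i=R_i/(K\ell)$. We need three estimates.

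First, suppose $R_i>0$, and consider the growth of $\sum_j\psi(a_j)$ after $\tau_i$. Each class that is low at time $\tau_i$ contributes at most $\psi(S)\le\lambda_K$. Every other class has $\psi'(a_j)\le\delta/K$. Hence $R_i\le i\lambda_K+\delta R_i$, and in all cases
$$\rho_i\le i/K+O(\delta).\tag{6}$$

Second, at time $\tau_i$ at least $i$ classes have $a_j\le K/\delta=K\ell\delta$. The $i$-th smallest final $a_j$ is therefore at most $K\ell(\delta+\rho_i)$. This gives
$$\Psi^*\le K(1+L+\ln\ell)+\sum_i\ln(\delta+\rho_i).\tag{7}$$

Third, let $d_i=\kappa(i)-\kappa(i-1)$. This is the length of $[\frac{i-1}K,\frac iK]\cap[1-q,1]$, so $\sum_id_i=q$. Since $\Psi$ grows by at least $R_i$ after $\tau_i$,
$$\int\kappa(m)\,d\Psi=\sum_id_i\Psi(\tau_i)\le q\Psi^*-\sum_id_iR_i.\tag{8}$$

Put $c_i=Kd_i\ell/L\in[0,1]$. Lemma A.1 gives $\Psi^*/(KL)\le1+O(\delta)$. By (7) and (8), the left side of (5) is at most
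$$1+L+\ln\ell+q+O(\delta)+\frac1K\sum_i\big(\ln(\delta+\rho_i)-c_i\rho_i\big).$$
Each summand satisfies
$$\ln(\delta+\rho_i)-c_i\rho_i\le\ln\Big(\frac iK+O(\delta)\Big)-c_i\frac iK+\delta .$$
If $\delta+\rho_i\le i/K$, this holds because $\ln z-c_iz$ is increasing on $(0,1]$. Otherwise it follows from (6) and $\rho_i>i/K-\delta$. Comparison with integrals gives
$$\frac1K\sum_i\ln\Big(\frac iK+O(\delta)\Big)\le-1+O(\delta\ln\ell),\qquad\frac1K\sum_ic_i\frac iK\ge\frac\ell L\int_{1-q}^1z\,dz .$$
The left side of (5) is thus at most
$$L+\ln\ell+q-\frac\ell L\Big(q-\frac{q^2}2\Big)+O(\delta\ln\ell)=F+O(\delta\ln\ell).\qquad∎$$

### B.2 Proof of Theorem 4.1(ii)

Suppose an algorithm is $\beta$-PF for $\beta=F-\varepsilon$. Then $L\le\beta\le L+\ln\ell+1$, so $\beta/L=1+O(\delta)$. We use the blocks, spending and utilities $V_j$ of Appendix A.2, and define
$$W_j=\frac{V_j}\theta,\qquad h(\mathcal J)=\sum_{j\in\mathcal J}\frac1{W_j},\qquad\Phi=\sum_{j\in[K]}\ln W_j .$$
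Spending $y$ on a block $(\theta,\mathcal J)$ adds $y$ to $W_j$ for each $j\in\mathcal J$. It raises $\Phi$ by at most $h(\mathcal J)y$, with $h$ evaluated before the block. Afterwards $h(\mathcal J)\le1$, by (3). The AM–GM inequality gives
$$h(\mathcal J)\le1\quad\Longrightarrow\quad\sum_{j\in\mathcal J}\ln W_j\ge|\mathcal J|\ln|\mathcal J|.\tag{9}$$

The instance has three stages. We write $Y_i$ for the spending during Stage $i$, and $\Phi_i$ for the value of $\Phi$ at its end. The plan is to make $\Phi_3$ large while charging almost all growth of $\Phi$ to spending. We first strengthen (3) for moments when many classes have little utility.

**Lemma B.1 (Margin).** *Let $\phi\in[0,1]$. Suppose that, just after a block $(v,\mathcal J)$, at least $(\phi-2\delta)K$ classes outside $\mathcal J$ have $W_j\le\sqrt K$. Then*
$$g:=v\sum_{j\in\mathcal J}\frac1{V_j}\le1-\frac{[\phi-1+q]^+-O(\delta)}\beta .$$

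*Proof.* Let $D$ be the set of these classes. If $q=0$ or $D=\emptyset$, the claim follows from (3). Otherwise $L/B=1-q$.

Consider the continuation that ends with $n=\lceil\delta B/\beta\rceil\le B$ agents of valuation $\theta$ and label set $D$. Let $\mathbf w$ select these agents and $B-n$ agents of the block. The algorithm's utilities on $\mathcal J$ do not change. For $j\in D$ we have $U_j(\mathbf w)=n\theta$ and
$$U_j(\mathbf x)\le\frac{B\theta}{\beta\sqrt K}+n\theta\le(1+\delta)n\theta .$$
Proportional fairness and $g\le1$ now give
$$\beta\ge\Big(1-\frac nB\Big)\beta g+(1-\delta)\frac{|D|}K\ge\beta g-\frac{\beta n}B+\phi-3\delta .$$
Here $\beta n/B\le\delta+\beta/B\le1-q+O(\delta)$. Hence $\beta(1-g)\ge\phi-1+q-O(\delta)$. Since also $\beta(1-g)\ge0$, the claim follows. ∎

**Stage 1: separate ladders.** For each class $j$ in turn, present a ladder up to $\theta$ with label set $\{j\}$. Choose $N$ so that $N\mu\ge\ln\theta-\delta$. By (3) and (4), the stage ends with
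$$W_j\ge1\ \text{ for all }j,\qquad Y_1\ge\sum_jW_j+K(\ln\theta-\delta).$$
In particular $Y_1\ge K\ln\theta$. Since $Y_1\le K\beta$, we also have $\sum_jW_j\le2K\ell$ at this moment.

All later blocks have valuation $\theta$. Let $Z$ be the spending since the end of Stage 1. In every continuation,
$$Z\le K(\beta-\ln\theta)\le K(\ell+\ln\ell+1)\le2K\ell.\tag{10}$$

To *sweep $C\subseteq[K]$ up to size $r$* is to present $(\theta,\mathcal J)$ for all nonempty $\mathcal J\subseteq C$ with $|\mathcal J|\le r$, in order of nondecreasing size.

**Lemma B.2 (Sweeps).** *After Stage 1, a sweep of $C$ raises $\Phi$ by at most its spending plus $|C|$. Moreover, after any block of any continuation of Stage 1,*
$$Z\le\Phi+K(\ln\ell+2).\tag{11}$$

*Proof.* Regard the spending on a block $(\theta,\mathcal J)$ of the sweep as increasing continuously. All nonempty proper subsets of $\mathcal J$ have already appeared, so $h(\mathcal J)-1\le\min_{j\in\mathcal J}1/W_j$. If $h(\mathcal J)>1$, it follows that
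$$h(\mathcal J)-1\le h(\mathcal J)\min_{j\in\mathcal J}\frac1{W_j}\le\sum_{j\in\mathcal J}\frac1{W_j^2}.$$
Thus $h(\mathcal J)-\sum_{j\in\mathcal J}W_j^{-2}\le1$ in all cases. The left side is the derivative of $\sum_{j\in C}(\ln W_j+1/W_j)$ with respect to spending. Since $W_j\ge1$, the sum $\sum_{j\in C}1/W_j$ falls by at most $|C|$. This proves the first claim.

For the second, consider continuing with a sweep of $[K]$ up to size $K$. By (9), it ends with potential at least $K\ell$, so it costs at least $K\ell-\Phi-K$. Applying (10) to this continuation gives (11). ∎

**Stage 2: lifting the small classes.** Put $p=\lceil\delta K\rceil$ and $r=\lceil\ell^2\rceil$. Call a class *small* while $W_j<r$.

First sweep $[p]$ up to size $r$. Afterwards fewer than $r$ classes of $[p]$ are small, since any $r$ small classes would have $h>1$. Let $P$ be the set of the other classes of $[p]$. Then $|P|\ge p/2$.

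Now repeat the following step as long as the set of all small classes has $h>1$ and also $h(P)>1$.

1. Order the small classes by nonincreasing $1/W_j$, and let $A$ be the longest prefix with $h(A)\le1$. Then $|A|<r$. The prefix is nonempty and the next term is no larger than the first, so $h(A)>1/2$.
2. Form $Q\subseteq P$ by adding classes one at a time until $h(A\cup Q)>1$. Then $h(A\cup Q)\le1+1/r$ and $h(Q)\le2/3$.
3. Present the block $(\theta,A\cup Q)$.

By (3), no label set is chosen twice, so the process stops.

**Lemma B.3 (Lifting).** *At the end of Stage 2, fewer than $r$ classes are small, and*
$$\Phi_2=O(K\ln\ell),\qquad Y_2\ge\Phi_2-\Phi_1-O(\delta K).\tag{12}$$

*Proof.* Let $W_j'$ be $W_j$ minus everything class $j$ has gained as a member of a set $Q$. The sweep sets and the sets $A$ have size at most $r$. Hence
$$\sum_jW_j'\le2K\ell+rZ\le2(r+1)K\ell .$$
After the sweep, the classes of $P$ gain only as members of sets $Q$, and no other class belongs to such a set. Since $h(Q)\le2/3$, concavity of the logarithm gives
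$$\Phi_2\le\sum_j\ln W_j'+\tfrac23Z\le K\ln\big(2(r+1)\ell\big)+\tfrac23Z .$$
Substituting (11) yields $\Phi_2=O(K\ln\ell)$.

If $h(P)\le1$ at the end, then (9) and $W_j\ge1$ would give $\Phi_2\ge|P|\ln|P|=\Omega(K\sqrt\ell)$, a contradiction. The process therefore stopped because the small classes have $h\le1$. This means that there are fewer than $r$ of them.

Finally, Lemma B.2 and $h(A\cup Q)\le1+1/r$ give $\Phi_2-\Phi_1\le Y_2+p+Y_2/r$. By (10), the last two terms are $O(\delta K)$. ∎

By (12), at most $2\Phi_2/\ell\le\delta K$ classes have $W_j>\sqrt K$ at the end of Stage 2. The same bound holds at all earlier times, because utilities only increase. Lemma B.1 thus applies with $\phi=1$ after every block of Stage 1.

Using $1/g\ge2-g$, we get $M_i/\nu_i\ge1+(q-O(\delta))/\beta$ on each ladder. Substitute this into (4), and use $W_j\ge1+\ln W_j$ and $\ln\theta\le\beta$. The result is
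$$Y_1\ge\Phi_1+K\Big(1+\ln\theta+\frac{q\ln\theta}\beta\Big)-O(\delta K).\tag{13}$$

**Stage 3: nested label sets.** Present $(\theta,[k])$ for $k=1,\dots,K$, and let $y_k$ be the spending on block $k$. Class $k$ gains nothing in this stage before block $k$. That block therefore raises $\Phi$ by at most
$$h([k-1])\,y_k+\zeta_k,\qquad\zeta_k=\ln(1+y_k/W_k),\tag{14}$$
where $h$ is evaluated just before the block and $W_k$ at the end of Stage 2. Fewer than $r$ classes are small, so (10) gives
$$\sum_k\zeta_k\le r\ln(1+2K\ell)+\frac{2K\ell}r=O(\delta K).$$

Let $I\subseteq[K]$ be an interval. After the last block indexed by $I$, we have $h(I)\le1$. By (9), the blocks indexed by $I$ raise $\Phi$ by at least $|I|\ln|I|-\Phi_2$. Now $h([k-1])\le1$ in (14), and $|I|\ln|I|\ge|I|\ell-K$. Together with (12), this gives
$$\sum_{k\in I}y_k\ge|I|\ell-O(K\ln\ell)\ge\ell\,(|I|-\delta K).\tag{15}$$

In particular, each class $j\le K-p$ ends with
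$$W_j\ge y_j+\dots+y_K\ge\ell\,(K-p-j+1).$$
Apply (9) to the remaining $p$ classes. Using $\ln n!\ge n\ln n-n$, we obtain
$$\Phi_3\ge(K-p)\ln\ell+\ln(K-p)!+p\ln p\ge K(\ell+\ln\ell-1)-O(K\delta\ln\ell).\tag{16}$$

It remains to account for the margin in this stage. Put $q_k=[q-(k-1)/K]^+$. For $k\ge2$, Lemma B.1 applies after block $k-1$ with $\phi=1-(k-1)/K$, because the classes $k,\dots,K$ still have their utilities from the end of Stage 2. Hence
$$h([k-1])\le1-\frac{q_k-O(\delta)}\beta,$$
and this also holds for $k=1$. By (15),
$$\sum_kq_ky_k=\int_0^q\sum_{k\le\lceil Kz\rceil}y_k\,dz\ge K\ell\Big(\frac{q^2}2-\delta\Big).$$
Summing (14), and using $Y_3\le2K\ell$ and $\ell\le\beta$, now gives
$$Y_3\ge\Phi_3-\Phi_2+\frac{K\ell q^2}{2\beta}-O(\delta K).\tag{17}$$

**Total spending.** Add the spending bounds in (12), (13) and (17), and apply (16). Since $\beta/L=1+O(\delta)$,
$$\beta\ge\frac{Y_1+Y_2+Y_3}K\ge L+\ln\ell+\frac{q\ln\theta+\frac12q^2\ell}\beta-O(\delta\ln\ell)=F-O(\delta\ln\ell).$$
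For large $K$, this contradicts $\beta=F-\varepsilon$. ∎
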